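# Near-Optimal Matching on Well-Shaped, Length-Weighted Meshes by Boundary Sketching

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study template matching posed as metric labeling with an $L_1$ regularization term and arbitrary nonnegative matching costs. The rounding bounds of Jiang, Drew, and Li are $3E_{opt}$ plus a term that can far exceed $E_{opt}$, and general metric labeling algorithms lose a logarithmic factor. We consider neighbor graphs that triangulate a rectangle of bounded aspect ratio, with angles bounded below and smoothing weights comparable to edge lengths. The uniformly weighted pixel grid is a special case. For these templates we give a randomized algorithm with expected energy at most $(1+\epsilon)E_{opt}$. For every fixed $\epsilon$ it uses $nkD^{o(1)}$ operations, where $n$ is the number of sites, $k$ is the number of candidates per site, and $D$ bounds the integer coordinates. The degree of the running time therefore does not depend on $\epsilon$. The main tool is a code for monotone functions that, averaged over scales, beats the best worst-case rate.

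**Index Terms**—Matching, metric labeling, approximation scheme, dynamic programming, total variation.

## 1 Introduction

Deformable matching assigns a displacement to each feature point of a template, balancing a matching cost against the disagreement between neighbors. With scalar displacements and a convex penalty, a minimum cut solves the problem exactly [2]. With two-dimensional displacements one turns to graph cut moves [3], message passing, or convex relaxation. Jiang, Drew, and Li [1] proposed a compact linear program for $L_1$ regularization, aimed at very large candidate sets. They proved that rounding it gives energy at most $3E_{opt}$ plus a weighted sum of distances from the continuous solution. That sum can be of order $nE_{opt}$, even on a pixel grid.

The standard multiplicative guarantees are logarithmic in the number of labels [4], [5], [6], in the number of sites [7], or in the side of the search window [8]. For general graphs and metrics, a logarithmic loss is unavoidable under Unique Games hardness [9], [10]. Planar models have an approximation scheme for score maximization [11], but this gives no ratio for energy minimization.

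The closest methods are the randomly shifted dissection of Arora [12] and the embeddings of planar graphs into graphs of small treewidth [13]. Le [14] recently reached the optimal treewidth $O(\epsilon^{-1}\log n)$. Both methods place about $\epsilon^{-1}\log n$ portals on each separator. Storing a label at every portal takes $k^{O(\epsilon^{-1}\log n)}$ states. Even a constant number of bits per portal leaves $n^{O(1/\epsilon)}$ states.

In this paper, we remove $\epsilon$ from the exponent. We assume that the neighbor graph is a well-shaped triangulation of a rectangle of bounded aspect ratio, with weights comparable to edge lengths. These are conditions (M1)–(M3) below. We then obtain expected energy at most $(1+\epsilon)E_{opt}$ in

$$nk\cdot\exp O\!\left(\frac{\log D}{\epsilon(\log\log D)^{1/3}}+\frac1\epsilon\log\frac2\epsilon\right)\tag{1}$$

operations. For fixed $\epsilon$, this is almost linear in the size $nk$ of the cost table whenever $D$ is polynomial in $nk$. We know of no earlier scheme for unboundedly many labels and arbitrary matching costs whose exponent is independent of $\epsilon$, even on the uniform grid. Unlike the bounds of [1], our result does not cover arbitrary Delaunay graphs with arbitrary weights.

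The method stores a short sketch of the displacement along each side of a dissection cell. With $B$ bits, a monotone function can be described to $L_1$ accuracy of order $1/B$, and no better in the worst case [15]. Summed over $\log D$ levels, this would force $B\approx\epsilon^{-1}\log D$. However, one function cannot be worst-case at all levels: at most levels it is nearly linear or highly concentrated, and both cases are cheap to describe. This is a form of quantitative differentiation [16]. Our estimate is an elementary version of Burkholder's square function inequality [17], proved with the Hellinger sums used by Kakutani [18]. The code quantizes multiscale coefficients, as is usual in compression [19]. What is new is the averaged coding bound and its use in the dynamic program.

## 2 Matching by Dissection and Boundary Sketching

Each of the $n$ sites $s\in S$ has a nonempty list $\mathcal L_s\subset\mathbb Z^d$ of at most $k$ displacements, with given costs $c(s,\cdot)\ge0$. The dimension $d$ is fixed, and $d=2$ in image matching. We minimize

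$$E(u)=\sum_{s\in S}c(s,u_s)+R(u),\qquad R(u)=\sum_{\{p,q\}\in\mathcal N}\lambda_{pq}\|u_p-u_q\|\tag{2}$$

over $u_s\in\mathcal L_s$, where $\|\cdot\|$ is the $L_1$ norm. This is the objective of [1], with target points $s+u_s$.

Write $|p-q|$ for Euclidean length, and fix $\alpha\in(0,1)$. Our conditions are as follows.

- **(M1)** The sites are integer points. They are the vertices, and $\mathcal N$ is the edge set, of a triangulation of $[0,W]\times[0,W']$, where $\alpha W\le W'\le W$. All angles are at least $\alpha$.
- **(M2)** Every edge has $0\le\lambda_{pq}\le|p-q|$.
- **(M3)** Every triangle has at least two edges with $\lambda_{pq}\ge\alpha|p-q|$.

The unit of weight is immaterial, since the energy can be rescaled. The four-neighbor pixel grid qualifies after adding diagonals of weight zero. So does any triangulation of such a rectangle with integer vertices, bounded edge lengths, and uniform weights. Graded meshes, whose edge lengths vary widely, are also allowed.

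Let $D\ge16$ bound $W$ and the absolute values of all displacement coordinates. Implied constants depend only on $\alpha$ and $d$, and logarithms are to base 2. Put

$$R^*(u)=\sum_{\{p,q\}\in\mathcal N}|p-q|\,\|u_p-u_q\|.$$

The edges of a triangle have comparable lengths by (M1). Hence (M3) and the triangle inequality give $R^*(u)=O(R(u))$.

**Example 1 (The Additive Term).** On a square grid with unit weights and zero matching costs, give one corner the single candidate $(0,0)$. Give every other site the candidates $(\pm1,0)$. Then $E_{opt}=2$. The convexified problem of [1] is solved only by the zero displacement, so the additive terms in both of its rounding bounds are $\Theta(n)$.

### 2.1 Coding Monotone Functions

Let $\varphi$ be continuous and nondecreasing on an interval $J_0$. For an interval $J$, let $\mathcal D_i(J)$ be its $2^i$ dyadic subintervals of generation $i$. For an interval $I$ with halves $I',I''$, let $v(I)$ be the increase of $\varphi$ on $I$, and define

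$$b(I)=|v(I')-v(I'')|,\qquad \rho(I)=\sqrt{v(I)|I|}.$$

We measure the roughness of $\varphi$ at depth $i$ below $J$ by

$$H_i(J)=\frac1{\rho(J)}\sum_{I\in\mathcal D_i(J)}\sqrt{b(I)|I|},$$

with $H_i(J)=0$ if $v(J)=0$.

**Property 1.** *For every $J$, we have $H_i(J)\le1$ and $\sum_{i\ge0}H_i(J)^4\le8$.*

**Proof.** Assume $v(J)>0$. Put $\eta_I=b(I)/v(I)\in[0,1]$, with $\eta_I=0$ if $v(I)=0$. Then

$$\rho(I')+\rho(I'')=\rho(I)\,\frac{\sqrt{1+\eta_I}+\sqrt{1-\eta_I}}2\le\rho(I)\left(1-\frac{\eta_I^2}8\right).$$

Thus the numbers $\Sigma_i=\sum_{I\in\mathcal D_i(J)}\rho(I)/\rho(J)$ are nonincreasing, with $\Sigma_0=1$. Since $H_i(J)=\sum_I\eta_I^{1/2}\rho(I)/\rho(J)$, we have $H_i(J)\le1$. Hölder's inequality gives

$$H_i(J)^4\le\Sigma_i^3\sum_{I\in\mathcal D_i(J)}\eta_I^2\frac{\rho(I)}{\rho(J)}\le8(\Sigma_i-\Sigma_{i+1}),$$

and the right side telescopes. □

Property 1 fixes the interval and varies the depth. The algorithm needs a fixed depth and varying intervals. Let $\mathcal D_{<\ell}$ consist of the dyadic subintervals of $J_0$ of generation less than $\ell$.

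**Property 2.** *For all $i,\ell\ge1$,*

$$\sum_{J\in\mathcal D_{<\ell}}v(J)H_i(J)^2\le(\ell+i)\sqrt{8/i}\;v(J_0).$$

**Proof.** For $0\le r<i$, we have $H_i(J)\rho(J)=\sum_{K\in\mathcal D_{i-r}(J)}H_r(K)\rho(K)$. The Cauchy–Schwarz inequality gives

$$v(J)H_i(J)^2\le\sum_{K\in\mathcal D_{i-r}(J)}v(K)H_r(K)^2.$$

For each such $r$, the sum to be bounded is therefore at most $\sum_{K\in\mathcal D_{<\ell+i}}v(K)H_r(K)^2$. We average over $r$. By Property 1 and Cauchy–Schwarz, $\frac1i\sum_{r<i}H_r(K)^2\le\sqrt{8/i}$. Finally, the values $v(K)$ in each generation sum to $v(J_0)$. □

We now construct the code. Let $B=2^\beta$ with an integer $\beta\ge6$, and put $t=\lceil\log\beta\rceil\le\beta/2$.

**Property 3.** *There is a set $\mathcal C$ of $2^{O(B)}$ piecewise linear functions on $[0,1]$, computable in $2^{O(B)}$ operations, with the following property. If $\varphi$ is continuous and nondecreasing, $\varphi(0)=0$, and $\varphi(1)=1$, then*

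$$\min_{\gamma\in\mathcal C}\int_0^1|\varphi-\gamma|=O\Bigg(\frac1B\Big(2^{-t}+t^2\sum_{|i-\beta|\le t}H_i([0,1])^2\Big)\Bigg).$$

**Proof.** Let $T_I$ be the symmetric tent function on $I$ with integral 1. Consider integer vectors $(q_I)$ indexed by the dyadic intervals of generation $i(I)\le\beta+t$. Give such a vector the price

$$P(q)=\sum_{I:\,q_I\ne0}\big(2\log(2|q_I|)+2(i(I)-\beta)_+\big).$$

Let $\mathcal C$ consist of the functions $x+\theta\sum_Iq_IT_I(x)$, where $\theta\in[B^{-4},4]$ is a power of 4 and $P(q)\le C_0B$. Here $C_0$ is a sufficiently large absolute constant. Since $\sum_{j\ne0}(2j)^{-2}<1$,

$$\sum_q2^{-P(q)}\le\prod_I\big(1+4^{-(i(I)-\beta)_+}\big)\le e^{3B}.$$

So at most $2^{C_0B}e^{3B}$ vectors qualify, and backtracking lists them.

Write $H_i=H_i([0,1])$. Successive linear interpolation at dyadic points gives the uniformly convergent Faber–Schauder expansion $\varphi(x)=x+\sum_Ic_IT_I(x)$, where $|c_I|=b(I)|I|/4$. Summing over generation $i$,

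$$\sum|c_I|\le2^{-i},\qquad\sum\sqrt{|c_I|}=H_i/2.\tag{3}$$

Put $H=\sum_{|i-\beta|\le t}H_i$ and $y=(tH+2^{-t})/B$. Then $B^{-2}\le y\le1$, so we can choose an allowed $\theta$ with $y\le\sqrt\theta<2y$. For $i(I)\le\beta+t$, obtain $q_I$ by rounding $c_I/\theta$ toward zero.

We first bound the price. In the middle generations $|i-\beta|\le t$, an entry costs at most $(4+2t)\sqrt{|q_I|}$. By (3), these entries cost $O(tH/\sqrt\theta)=O(B)$ in total.

In a generation $i<\beta-t$, an entry costs at most $4\log(1+2\sqrt{|c_I|/\theta})$. We have $1/\sqrt\theta\le2^{\beta+t}$. By concavity and (3), the generation costs at most

$$4\cdot2^i\log(1+2^{\beta+t-i}).$$

These costs sum to $O(t2^{\beta-t})=O(B)$. The rounded function thus belongs to $\mathcal C$.

We next bound the error. The generations below $\beta-t$ contribute at most $\theta B2^{-t}$. The middle generations contribute at most $\sum\min(\theta,|c_I|)\le\sqrt\theta H/2$. The omitted generations contribute at most $2^{-t}/B$. Substituting $\sqrt\theta<2y$ gives a total of $O((tH^2+2^{-t})/B)$. The claim follows from $H^2\le(2t+1)\sum_{|i-\beta|\le t}H_i^2$. □

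Return to a general $\varphi$ on $J_0$. If $J$ has left endpoint $x_0$ and $v(J)>0$, put

$$\varphi_J(x)=\frac{\varphi(x_0+x|J|)-\varphi(x_0)}{v(J)},\qquad \operatorname{err}_\varphi(J)=v(J)\min_{\gamma\in\mathcal C}\int_0^1|\varphi_J-\gamma|.$$

If $v(J)=0$, put $\varphi_J=0$ and $\operatorname{err}_\varphi(J)=0$.

**Proposition 1.** *For every continuous nondecreasing $\varphi$ on $J_0$ and every $\ell\ge1$,*

$$\sum_{J\in\mathcal D_{<\ell}}\operatorname{err}_\varphi(J)=O\!\left(\frac{\ell+\beta}{B\beta^{1/3}}\right)v(J_0).$$

**Proof.** The roughness values of $\varphi_J$ on $[0,1]$ are the numbers $H_i(J)$. Apply Property 3 to each $J$ with $v(J)>0$. Then apply Property 2 to the $2t+1$ depths that occur, all of which lie in $[\beta/2,3\beta/2]$. The sum is

$$O\!\left(\frac{\ell\,2^{-t}+t^3(\ell+\beta)\beta^{-1/2}}B\right)v(J_0).$$

Now $2^{-t}\le1/\beta$ and $t^3\beta^{-1/2}=O(\beta^{-1/3})$. □

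The factor $\beta^{1/3}$ is the gain over worst-case coding.

### 2.2 Dissection and the Sketch Energy

From here on, assume (M1) and (M2). Choose $m$ with $2^{m-1}<W\le2^m$. Draw $z_1,z_2$ independently and uniformly from $\{\frac12,\frac32,\dots,2^m-\frac12\}$. The square of side $2^{m+1}$ with lower left corner $(-z_1,-z_2)$ contains all sites. We divide it recursively into four equal cells.

Cells without sites are discarded. A cell with one site is a *leaf*, and a cell with more is *internal*. The root of our tree is the smallest cell containing all sites. Every cell has side at least 1, so its boundary lies on half-integer lines and contains no site.

For $L\in\{1,2,4,\dots,2^m\}$, a vertical half-integer line at $x$ has *level $L$* if $L$ divides $x+z_1$. Horizontal lines are treated likewise, using $z_2$. A line can have several levels, and a given line has level $L$ with probability $1/L$.

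The *rim* $\partial Q$ of a cell is the set of its sites that have a neighbor outside it. Every cell below the root has a nonempty rim, because the graph is connected. For an internal cell $Q$ of side $2L$, let $X_Q$ be the union of the rims of its children. Then $\partial Q\subseteq X_Q$. The *frame* $F_Q$ is the union of the twelve sides, each of length $L$, of the four quadrants of $Q$. For a leaf with site $s$, put $X_Q=\{s\}$.

We reflect the mesh repeatedly in the sides of the rectangle, obtaining a triangulation of the plane with integer vertices. By the angle bound, degrees are $O(1)$, the edges and altitudes of a triangle are comparable to its diameter, and touching triangles have comparable diameters.

For a site $s$, let $h_s$ be the length of its longest edge, and put $\Lambda_s=\sum_q\lambda_{sq}=O(h_s)$. The *patch* $P_s$ is the union of the triangles of the reflected mesh that contain $s$ or a vertex adjacent to $s$. Every point lies in $O(1)$ patches.

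**Property 4.** *Let $Q$ be internal, of side $2L$. Every triangle meeting $Q$ has diameter $O(L)$. Each $s\in X_Q$ can be assigned an interval $I_s\subset P_s$ of length $\Theta(h_s)$ lying in one side of $F_Q$. Consequently, $\sum_{s\in X_Q}h_s=O(L)$.*

**Proof.** Let $x$ lie in a triangle $\tau$. The piecewise linear hat function of some vertex of $\tau$ is at least $1/3$ at $x$, and its Lipschitz constant is $O(1/\operatorname{diam}\tau)$. Hence, for a constant $c_1>0$, the disc of radius $c_1\operatorname{diam}\tau$ about $x$ lies in the open star of that vertex. This star contains only one vertex. If $x\in Q$, the disc cannot contain $Q$, so $\operatorname{diam}\tau=O(L)$.

If $s\in X_Q$, an edge at $s$ crosses a side of $F_Q$ at some point $x$. Apply the preceding argument to a triangle containing this edge. It shows that $h_s=O(L)$, and that a disc of radius $\Omega(h_s)$ about $x$ lies in $P_s$. Take for $I_s$ a rational interval of that side, containing $x$, whose length is a sufficiently small constant multiple of $h_s$, up to a factor of 2. These intervals overlap $O(1)$ times, and the frame has length $12L$. □

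A *sketch* for $Q$ is a function $\sigma_Q:X_Q\to\mathbb R^d$. At a leaf we require its value to be a candidate $u_s\in\mathcal L_s$, so a system of sketches determines a labeling $u$. An edge is *split* at $Q$ if its endpoints lie in different children of $Q$. Define the *sketch energy*

$$\begin{aligned}\tilde E(\sigma)=\sum_sc(s,u_s)&+\sum_{Q\text{ internal}}\ \sum_{\{p,q\}\text{ split at }Q}\lambda_{pq}\|\sigma_Q(p)-\sigma_Q(q)\|\\&+\sum_{Q\text{ internal}}\ \sum_{Q'\text{ child of }Q}\ \sum_{s\in\partial Q'}\Lambda_s\|\sigma_Q(s)-\sigma_{Q'}(s)\|.\end{aligned}\tag{4}$$

The *error* of the sketch at $Q$ is $e_Q=\sum_{s\in X_Q}\Lambda_s\|\sigma_Q(s)-u_s\|$. It is zero at leaves.

**Property 5.** *Every system of sketches satisfies $E(u)\le\tilde E(\sigma)\le E(u)+3\sum_Qe_Q$.*

**Proof.** Each edge $\{p,q\}$ is split at exactly one cell $Q$. The site $p$ lies on the rim of every proper descendant of $Q$ that contains it. Hence $\|u_p-\sigma_Q(p)\|$ is at most the sum of the parent–child differences at $p$ that appear in (4). The same holds for $q$. Apply the triangle inequality to $\|u_p-u_q\|$, multiply by $\lambda_{pq}$, and sum over edges. This gives the first bound.

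For the second, the edges split at $Q$ cost at most their true cost plus $e_Q$. The parent–child terms of $Q$ cost at most $e_Q+\sum_{Q'}e_{Q'}$. Each $e_Q$ is counted at most three times. □

### 2.3 Rounding to Admissible Sketches

Put $M=B^2$, and let $Q$ be internal, of side $2L$. Call $s\in X_Q$ *large* if $h_s>\beta L/B$, and *small* otherwise. By Property 4 there are $O(B/\beta)$ large sites. A *shape* $\zeta:X_Q\to\mathbb R^d$ is built as follows, using only integers of absolute value at most $M+1$.

- At each large site, $\zeta(s)$ is a vector of such integers.
- Each side of $F_Q$ is parameterized by $[0,1]$. In each coordinate it carries a function $j_0+j_+\gamma_+-j_-\gamma_-$, where $j_0,j_\pm$ are such integers and $\gamma_\pm\in\mathcal C$.
- At each small site, $\zeta(s)$ is the average over $I_s$ of the vector function carried by the side containing $I_s$.

There are $2^{O(B)}$ shapes.

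Fix a reference site $s_Q\in X_Q$. An *admissible sketch* is a triple $(\Delta,a,\zeta)$, representing $\sigma_Q=a+\Delta\zeta$. The step $\Delta$ is a power of 2 in $[1/M,C_1D^3]$, for a sufficiently large constant $C_1$. The anchor is $a=\Delta\lfloor w/\Delta\rfloor$ for some $w\in\mathcal L_{s_Q}$, rounded coordinatewise. At a leaf, the admissible sketches are $(1/M,w,0)$ with $w\in\mathcal L_s$.

Sketches of a parent and a child are *compatible* if

$$\|a-a'\|_\infty\le(M+1)(\Delta+\Delta').\tag{5}$$

This restriction will make the running time linear in $k$.

**Proposition 2.** *Assume (M1) and (M2), and let $g$ be a feasible labeling. For every shift there is a compatible system of admissible sketches that equals $g$ at the leaves. These systems satisfy*

$$\mathbb E\sum_Qe_Q=O\!\left(\frac{\log D}{B\beta^{1/3}}+\frac\beta B\right)R^*(g).$$

**Proof.** Interpolate $g$ linearly on each triangle, and extend it by reflection to a continuous function $\bar g$ on the plane. Let $\operatorname{osc}\tau$ be the largest $L_1$ distance between two values of $\bar g$ on a triangle $\tau$. It is attained at vertices, so it is an integer. Only $O(1)$ copies of the rectangle meet $[-2^m,2^{m+1}]^2$, and all sums over triangles below are restricted to these copies. We have

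$$\sum_\tau\operatorname{diam}\tau\cdot\operatorname{osc}\tau=O(R^*(g)).\tag{6}$$

Put $\omega_s=\sum_{\tau\subset P_s}\operatorname{osc}\tau$. Then $\|\bar g-g_s\|\le\omega_s$ on $P_s$, and $\sum_sh_s\omega_s=O(R^*(g))$.

Restrict $\bar g$ to a half-integer line within the initial square of side $2^{m+1}$. Split each coordinate into its positive and negative variation. This gives $2d$ continuous nondecreasing functions, which we call the *components* of the line. Their increases over a segment add up to the variation of $\bar g$ on it.

*Construction.* For an internal cell $Q$, let $V_Q$ be the sum of $\operatorname{osc}\tau$ over the triangles meeting $F_Q$. The union of these triangles is connected and contains $F_Q\cup X_Q$. Any two values of $\bar g$ on this set therefore differ by at most $V_Q$. The variation along any one side is also at most $V_Q$.

Let $\Delta$ be the least power of 2 that is at least $\max(V_Q,1)/M$. It is allowed, since $V_Q=O(nD)=O(D^3)$. Take the anchor $a$ obtained from $g_{s_Q}$. At a large site, set $\zeta(s)=\lfloor(g_s-a)/\Delta\rfloor$.

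On a side $J$, a coordinate of $\bar g-a$ has the form $y_0+v_+\varphi^+_J-v_-\varphi^-_J$, where $v_\pm$ are the increases on $J$ of two components $\varphi^\pm$. Set $j_0=\lfloor y_0/\Delta\rfloor$ and $j_\pm=\lfloor v_\pm/\Delta\rfloor$. Let $\gamma_\pm\in\mathcal C$ be closest to $\varphi^\pm_J$. All the integers chosen have absolute value at most $M+1$.

To check (5) for a child $Q'$, take a site in $\partial Q'\subseteq X_Q\cap X_{Q'}$. In the maximum norm, its label is within $(M+1)\Delta$ of $a$ and within $(M+1)\Delta'$ of $a'$.

*Error of one cell.* Each rounding to a multiple of $\Delta$ causes an error of at most $2V_Q/M$. This holds also when $V_Q=0$, because all roundings are then exact. For each sign,

$$|v\varphi_J-\Delta j\gamma|\le|v-\Delta j|+v|\varphi_J-\gamma|.$$

Let $\hat g_J$ be $a$ plus $\Delta$ times the function carried by $J$. It follows that

$$\int_J\|\hat g_J-\bar g\|\le O(LV_Q/M)+L\sum_\varphi\operatorname{err}_\varphi(J),$$

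where $\varphi$ runs over the components of the line through $J$. For a small site with $I_s\subset J$, we have $\Lambda_s=O(|I_s|)$, so

$$\Lambda_s\|\sigma_Q(s)-g_s\|=O\Big(h_s\omega_s+\int_{I_s}\|\hat g_J-\bar g\|\Big).$$

The intervals $I_s$ have bounded overlap, and the large sites have total weight $O(L)$. Hence

$$e_Q=O\Bigg(\frac{LV_Q}M+\sum_{s\in X_Q\text{ small}}h_s\omega_s+L\sum_{J\text{ side of }F_Q}\sum_\varphi\operatorname{err}_\varphi(J)\Bigg).\tag{7}$$

*First term of (7).* Fix $L$. By Property 4, only triangles of diameter $O(L)$ contribute to $V_Q$, and each meets $O(1)$ frames of this size. A triangle $\tau$ meets at most $2\operatorname{diam}\tau$ half-integer lines. It therefore meets a line of level $L$ with probability at most $2\operatorname{diam}\tau/L$. By (6), the expected sum of $LV_Q$ over cells of this size is $O(R^*(g))$. All sizes together contribute $O(\log D/B^2)R^*(g)$.

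*Second term.* A site $s$ belongs to $X_Q$ for a cell of side $2L$ only if one of its edges crosses a line of level $L$. This has probability at most $4h_s/L$. The site is small only if $L\ge Bh_s/\beta$. Summing the geometric series over $L$, and then summing over sites, gives $O(\beta/B)R^*(g)$.

*Third term.* Condition on $z_2$, which fixes the dyadic intervals on every vertical line. An interval $J$ of length $L$ is a side of a frame only if its line has level $L$, and it then belongs to at most two frames. By the independence of $z_1$, the line has level $L$ with probability $1/L$. This cancels the factor $L$ in (7).

The expected contribution of a line is thus at most $2\sum_\varphi\sum_{J\in\mathcal D_{<m+2}}\operatorname{err}_\varphi(J)$. By Proposition 1, this is $O((m+\beta)/(B\beta^{1/3}))$ times the variation of $\bar g$ on the line. A triangle adds at most $\operatorname{osc}\tau$ to the variation of each line that crosses it. By (6), the variations sum to $O(R^*(g))$. Horizontal lines are handled symmetrically.

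Adding the three contributions and using $m=O(\log D)$ proves the bound. □

### 2.4 Dynamic Programming Method

Every term of (4) involves one cell, or one cell and its parent. The sketch energy can therefore be minimized exactly on the tree.

**Algorithm 1.** *Matching by Boundary Sketching*

1. Draw the shift. Build the cells and their admissible sketches.
2. For a leaf $Q$ with site $s$, set $A(Q,\sigma)=c(s,\sigma(s))$.
3. For internal cells, from the bottom up, set
$$A(Q,\sigma)=\sum_{\{p,q\}\text{ split at }Q}\lambda_{pq}\|\sigma(p)-\sigma(q)\|+\sum_{Q'}\min_{\sigma'}\Big(A(Q',\sigma')+\sum_{s\in\partial Q'}\Lambda_s\|\sigma(s)-\sigma'(s)\|\Big).$$
Here $Q'$ runs over the children, and $\sigma'$ over their admissible sketches compatible with $\sigma$. An empty minimum is infinite.
4. Choose a minimizing sketch at the root, trace back, and output the labels $u$ at the leaves.

**Proposition 3 (Main Result).** *Fix $\alpha$ and $d$, and let $0<\epsilon<1$. Under (M1) and (M2), Algorithm 1 with a suitable $B$ uses at most the number of arithmetic operations in (1). For every feasible labeling $g$, its output satisfies*

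$$\mathbb E\,E(u)\le E(g)+\epsilon R^*(g).\tag{8}$$

*If (M3) also holds, then within the same bound (1) we obtain*

$$\mathbb E\,E(u)\le\min_g\big(E(g)+\epsilon R(g)\big)\le(1+\epsilon)E_{opt}.\tag{9}$$

*For every $\delta\in(0,1)$, the bound (1) is at most $\exp\exp\big(O((\epsilon\delta)^{-3})\big)\cdot nkD^\delta$.*

**Proof.** Let $B$ be the least power of 2 that is at least

$$\frac{C_2}\epsilon\left(\frac{\log D}{(\log\log D)^{1/3}}+\log\frac2\epsilon\right).$$

Then $\beta=\Omega(\log\log D)$. If the constant $C_2$ is large enough, Proposition 2 gives $\mathbb E\sum_Qe_Q\le\epsilon R^*(g)/3$. The algorithm minimizes $\tilde E$ over all compatible admissible systems, so Property 5 yields (8). Under (M3) we have $R^*=O(R)$, and decreasing $\epsilon$ by a constant factor gives (9).

For the running time, note that powers of $\log D$ and $\log k$ are absorbed in $2^{O(B)}$. Each cell has at most $k2^{O(B)}$ admissible sketches.

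Consider a compatible pair with $\Delta\ge\Delta'$. Given $a'$ and $\Delta$, condition (5) leaves $O(M^d)$ possible anchors $a\in\Delta\mathbb Z^d$, which can be looked up in a sorted table. The case $\Delta<\Delta'$ is symmetric. A parent and a child thus have at most $k2^{O(B)}$ compatible pairs, and these can be listed within the same bound.

Tabulating the shapes of $Q$ takes $|X_Q|2^{O(B)}$ operations. Each sketch or compatible pair is then evaluated in $O(|X_Q|)$ operations. Every site lies in at most $m+2$ cells, so the total is $nk2^{O(B)}$, which is (1).

Finally, suppose $\log\log D\ge(C_3/(\epsilon\delta))^3$ for a large constant $C_3$. The first term in the exponent of (1) then contributes a factor of at most $D^\delta$. Otherwise $\log D\le\exp O((\epsilon\delta)^{-3})$, and that term is absorbed in the doubly exponential factor. The second term is absorbed in that factor in both cases. □

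Trying all $O(W^2)$ shifts makes (8) and (9) deterministic, at the price of that factor in the running time.

### 2.5 Other Regularization Terms

Property 5 uses only that the cost of an edge is $\lambda_{pq}$-Lipschitz in each displacement. The bound (8) therefore holds for any such edge costs on $\mathbb R^d\times\mathbb R^d$ that can be evaluated in constant time, including the truncated $L_1$ distance. The ratio in (9) also needs $R^*=O(R)$. Under (M3), this holds when $L_1$ is replaced by any fixed norm, but it can fail for truncated distances.

## 3 Hardness of Exact Matching

The authors of [1] expected the two-dimensional problem to be NP-hard but found no proof. The following simple reduction, similar in spirit to known reductions for the Potts model [3], shows that it is hard even under (M1)–(M3).

**Proposition 4.** *Minimizing (2) with $d=2$ is strongly NP-hard on the square four-neighbor grid with unit weights and $k=2$. Hence no approximation scheme for it runs in time polynomial in both $n$ and $1/\epsilon$, unless $\mathrm P=\mathrm{NP}$.*

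**Proof.** Maximum independent set is NP-hard on planar graphs of maximum degree 3 [20]. Draw such a graph along the lines of a grid of polynomial size [21], and scale the drawing by 3. Each edge becomes a pixel path with at least two interior pixels. Two drawn pixels are adjacent only if they are consecutive on a path.

The displacements $\mathbf a=(1,0)$, $\mathbf b=(0,1)$, and $\mathbf c=(-1,0)$ are at distance 2 from each other and at distance 1 from the origin. Give every undrawn pixel the origin as its only candidate, so that its edges have constant cost.

Orient each path, say from $p$ to $q$. Give its first interior pixel the list $\{\mathbf a,\mathbf c\}$ and its second the list $\{\mathbf b,\mathbf c\}$. All other drawn pixels get $\{\mathbf a,\mathbf b\}$.

Let $x_p=1$ if vertex $p$ takes $\mathbf a$, and $x_p=0$ otherwise. The least number of label changes on the path is one if $(x_p,x_q)=(1,0)$, and two in the other three cases. Its least cost is thus $4-2x_p+2x_px_q$.

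At vertex $p$, charge twice its outdegree for $\mathbf a$, and charge 1 for $\mathbf b$. All other matching costs are zero. Up to a known constant, the energy minimized over the path interiors is

$$\sum_p(1-x_p)+2\sum_{pq}x_px_q.$$

Its minimum is the number of vertices minus the size of a largest independent set. All energies are integers of polynomial magnitude, which gives both claims. □

## 4 Conclusion

On well-shaped meshes of a rectangle of bounded aspect ratio, with weights comparable to edge lengths, $L_1$ matching with arbitrary nonnegative costs can be solved to within an expected factor $1+\epsilon$ in $nkD^{o(1)}$ operations, for every fixed $\epsilon$. For these templates, this replaces the factor 3 of [1] by $1+\epsilon$ and removes its additive term. The result is theoretical: the $o(1)$ term decays very slowly, and we report no experiments. Whether an exponent independent of $\epsilon$ is possible for all planar neighbor graphs with arbitrary weights remains open.
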